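# A short proof of the moment properties of simulated warping processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Le Méhauté, Coeurjolly and Descary studied two algorithms, called BK and CDF, that simulate a warping process around a target function $\varphi$. Their main result gives the pointwise expectation and variance of both processes and states that these converge at rate $1/n$, where $n$ is the number of knots. Its proof takes about forty pages. We derive the formulas and the rates, with explicit constants, from one identity for linear forms in a Dirichlet vector. The identity also shows that the original statement needs two corrections. The printed variance formulas omit cross terms, and the pair of BK rates holds at a point if and only if $\varphi$ is Lipschitz at that point. We thus prove the statement on rates in every case in which it is true, and we do so without assuming absolute continuity.

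**Contents.** 1. Introduction. 2. Simulation algorithms. 3. Moments of simulated warping functions. 4. Two examples. 5. Conclusion and perspectives. Appendices A–D.

## 1. Introduction

Curves recorded in repeated experiments often show the same features at different times. Functional data analysis models this phase variability by random changes of time, called warping processes (see [8] for a survey). Their paths belong to

$$\Gamma=\{\gamma:[0,1]\to[0,1]\mid \gamma(0)=0,\ \gamma(1)=1,\ \gamma\text{ is continuous and strictly increasing}\}.$$

To use a simulated warping process in a statistical model, one needs to know its pointwise expectation and variance.

A first simulation method is due to Bharath and Kurtek [1], who replaced the deterministic partition of Cheng, Dryden and Huang [3] by a random one. They identified the limit as a Dirichlet process and recorded its expectation and variance. We use their method in the form given in [7], where it is called the BK Algorithm.

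A second method, the CDF Algorithm, was introduced by Le Méhauté, Coeurjolly and Descary [7]. It applies the polygonal smoothing of Blanke and Bosq [2] to an empirical distribution function with Dirichlet weights. Before smoothing, this is the finite-dimensional Dirichlet prior studied by Ishwaran and Zarepour [6]. The main result of [7], its Proposition 3.1, describes the first two moments of both processes for a finite number of knots. The only proof we know is the original one. It conditions on the knots, tabulates moments of the increments and of their partial sums in five lemmas, and estimates the resulting terms one by one.

This paper has two aims: (i) to give a short, self-contained proof of that result; and (ii) to determine exactly when it holds. We also condition on the knots, but we do not expand the interpolation formula. In both algorithms, the value of the path at $t$ is a linear form in a Dirichlet vector, and all but at most two of its coefficients equal $0$ or $1$. The variance of such a form is classical: it is the finite-dimensional case of Ferguson's moment formula for the Dirichlet process [5], and we reprove it in a few lines. The rates then follow from the expected length of one spacing in the BK case, and from the mean and variance of one binomial variable in the CDF case. Comparing a polygon with the underlying step function, as we do in the latter case, goes back to [2] and is also used in [7].

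Section 2 recalls the algorithms and Section 3 states the results. Section 4 shows by examples that the two corrections to [7] are necessary. The whole proof of the main result is in Appendices A–C, and Appendix D proves the complements. No result of [7] is used.

## 2. Simulation algorithms

Both algorithms depend on an integer $n\ge1$, a concentration parameter $\theta>0$ and a target $\varphi\in\Gamma$. Let $U_1^*<\dots<U_n^*$ be the order statistics of independent uniform variables $U_1,\dots,U_n$ on $[0,1]$. We set $U_0^*=0$, $U_{n+1}^*=1$ and $U^*=(U_j^*)_{0\le j\le n+1}$.

### 2.1. Dirichlet increments on a random partition (BK Algorithm)

> 1. *Knots.* Set $T_j=U_j^*$ for $0\le j\le n+1$.
> 2. *Heights.* Given $U^*$, draw $(\alpha_1,\dots,\alpha_{n+1})$ from the Dirichlet distribution with parameters $\theta(\varphi(T_j)-\varphi(T_{j-1}))$, $1\le j\le n+1$. Set $H_j=\sum_{i=1}^j\alpha_i$.
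> 3. *Path.* Let $w_n^{\rm BK}$ be the linear interpolant of the points $(T_j,H_j)$, $0\le j\le n+1$.

### 2.2. Smoothed empirical distribution function with Dirichlet weights (CDF Algorithm)

This algorithm has one more parameter, $p\in(0,1)$.

> 1. *Knots.* Set $T_j=\varphi^{-1}(U_j^*)$ for $0\le j\le n+1$.
> 2. *Heights.* Independently of $U^*$, draw $(\beta_1,\dots,\beta_n)$ from the Dirichlet distribution with parameters $(\theta/n,\dots,\theta/n)$. Set $\beta_0=\beta_{n+1}=0$ and $H_j=\sum_{i=1}^j\beta_i-p\beta_j$.
> 3. *Path.* Let $w_n^{\rm CDF}$ be the linear interpolant of the points $(T_j,H_j)$, $0\le j\le n+1$.

These heights are the partial sums of the increments $(1-p)\beta_j+p\beta_{j-1}$ used in [7].

## 3. Moments of simulated warping functions

Fix $t\in(0,1)$. The limiting variance and the pointwise Lipschitz constant of the target are

$$\sigma^2(t)=\frac{\varphi(t)(1-\varphi(t))}{1+\theta},\qquad \lambda(t)=\sup_{u\ne t}\frac{|\varphi(u)-\varphi(t)|}{|u-t|}\in(0,\infty].$$

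To write the exact moments, we define for $s\in(0,1)$ and a bounded measurable function $g(k,u,v)$

$$
\begin{aligned}
I_s[g]={}&\int_s^1 g(0,0,v)\,n(1-v)^{n-1}\,dv+\int_0^s g(n,u,1)\,nu^{n-1}\,du\\
&+\sum_{k=1}^{n-1}\int_0^s\!\!\int_s^1 g(k,u,v)\,\frac{n!\,u^{k-1}(1-v)^{n-k-1}}{(k-1)!\,(n-k-1)!}\,dv\,du .
\end{aligned}
$$

To each algorithm we attach a level $s$ and two functions $m,\delta$ of $(k,u,v)$, where $u\le s<v$. For the BK Algorithm, $s=t$ and

$$q=\frac{t-u}{v-u},\qquad m=\varphi(u)+q\,(\varphi(v)-\varphi(u)),\qquad \delta=q(1-q)(\varphi(v)-\varphi(u)).\tag{1}$$

For the CDF Algorithm, $s=\varphi(t)$ and

$$
\begin{gathered}
q=\frac{t-\varphi^{-1}(u)}{\varphi^{-1}(v)-\varphi^{-1}(u)},\qquad b_-=p(1-q)\mathbf 1_{\{k\ge1\}},\qquad b_+=(1-p)q\,\mathbf 1_{\{k<n\}},\\
m=\frac{k-b_-+b_+}{n},\qquad \delta=\frac{b_-(1-b_-)+b_+(1-b_+)}{n}.
\end{gathered}\tag{2}
$$

Below, $w_n$ denotes either process, taken with its own $s$, $m$ and $\delta$. The next three results are numbered like their counterparts in [7].

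**Proposition 3.1.** *Let $\varphi\in\Gamma$, $t\in(0,1)$, $p\in(0,1)$, $\theta>0$ and $n\ge1$.*

*(i) We have $\mathbb E[w_n(t)]=I_s[m]$. Moreover,*

$$\big|\mathbb E[w_n^{\rm BK}(t)]-\varphi(t)\big|\le\frac{2\lambda(t)}n,\qquad \big|\mathbb E[w_n^{\rm CDF}(t)]-\varphi(t)\big|\le\frac1n .$$

*(ii) We have*

$$\operatorname{Var}[w_n(t)]=\frac{I_s[m-\delta+\theta m^2]}{1+\theta}-I_s[m]^2 .$$

*Moreover,*

$$\big|\operatorname{Var}[w_n^{\rm BK}(t)]-\sigma^2(t)\big|\le\frac{3\lambda(t)}n,\qquad \big|\operatorname{Var}[w_n^{\rm CDF}(t)]-\sigma^2(t)\big|\le\frac2n .$$

Let us compare this with [7, Proposition 3.1], which is stated for all absolutely continuous $\varphi\in\Gamma$ and all $t\in(0,1)$.

First, the expectations in (i) are those of [7, (50) and (52)]. The variances in (ii) correct [7, (51) and (55)], as explained in Section 4.2.

Second, the CDF rates now hold for every target in $\Gamma$, uniformly in all parameters.

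Third, the BK rates hold wherever $\lambda(t)<\infty$. This includes every point where $\varphi$ is differentiable, and hence almost every $t$, because $\varphi$ is monotone. The proof in [7] tacitly assumes $\|\varphi'\|_\infty<\infty$. In that case $\lambda(t)\le\|\varphi'\|_\infty$, so our bounds are uniform in $t$. Proposition 3.4 shows that the BK statement is false at every point where $\lambda(t)=\infty$. At such points both moments still converge to the stated limits (see Appendix B).

The proof of Proposition 3.1 is given in Appendices A–C. After integration in $t$, the same estimates give a rate for the $L^2([0,1])$ risk, with no regularity assumption.

**Corollary 3.2.** *For both algorithms and all $\varphi\in\Gamma$, $p\in(0,1)$, $\theta>0$ and $n\ge1$,*

$$\left|\mathbb E\big[\|w_n-\varphi\|_{L^2}^2\big]-\int_0^1\sigma^2(t)\,dt\right|\le\frac5n .$$

They also give the finer expansion of the CDF variance, which [7] obtains on intervals $(a,1-a)$ with $a>0$. Here it holds on all of $[0,1]$.

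**Proposition 3.3.** *For all $\varphi\in\Gamma$, $p\in(0,1)$, $\theta>0$ and $n\ge1$,*

$$\sup_{t\in[0,1]}\left|\operatorname{Var}[w_n^{\rm CDF}(t)]-\Big(\frac1n+\frac1{1+\theta}\Big)\varphi(t)(1-\varphi(t))\right|\le\frac1{n^{3/2}}+\frac2{n(1+\theta)} .$$

Our last result, proved in Appendix D, says that the condition on $\lambda(t)$ cannot be weakened.

**Proposition 3.4.** *Let $\varphi\in\Gamma$, $t\in(0,1)$ and $\theta>0$. The estimates*

$$\mathbb E[w_n^{\rm BK}(t)]-\varphi(t)=O(1/n)\qquad\text{and}\qquad\operatorname{Var}[w_n^{\rm BK}(t)]-\sigma^2(t)=O(1/n)$$

*both hold as $n\to\infty$ if and only if $\lambda(t)<\infty$.*

## 4. Two examples

### 4.1. An absolutely continuous target for which both BK rates fail

Take $t=1/2$ and

$$\varphi(u)=u\quad(u\le\tfrac12),\qquad \varphi(u)=\tfrac12+\sqrt{\tfrac12\big(u-\tfrac12\big)}\quad(u\ge\tfrac12).$$

This warping function is absolutely continuous, but $\lambda(1/2)=\infty$. In Appendix D.3 we check that, for some $c>0$ and all large $n$,

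$$\mathbb E[w_n^{\rm BK}(t)]-\varphi(t)\ge\frac c{\sqrt n},\qquad \operatorname{Var}[w_n^{\rm BK}(t)]-\sigma^2(t)\le-\frac c{\sqrt n}.\tag{3}$$

### 4.2. The variance with a single random knot

Let $W_k=w_n(t)\mathbf 1_{\{T_k\le t<T_{k+1}\}}$ and $e_k=\mathbb E[W_k]>0$. The explicit variances of [7] are derived by adding the variances of the $W_k$. However, $\operatorname{Cov}[W_k,W_l]=-e_ke_l$ for $k\ne l$. As a result, the term $(\sum_ke_k)^2$ is replaced by $\sum_ke_k^2$ in [7, (51)], and by $e_0^2+(e_1+\dots+e_{n-1})^2+e_n^2$ in [7, (55)]. The asymptotic arguments of [7] use the correct square and are not affected.

For example, run the BK Algorithm with $n=1$, $\varphi(u)=u$ and $t=1/2$. Given $U_1=v>1/2$, the value $w_1^{\rm BK}(t)=\alpha_1/(2v)$ has mean $1/2$ and variance $(1-v)/(4v(1+\theta))$. The case $U_1<1/2$ is symmetric. Hence $e_0=e_1=1/4$ and

$$\operatorname{Var}[w_1^{\rm BK}(1/2)]=\frac{2\log2-1}{4(1+\theta)} .$$

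The printed formula exceeds this value by $2e_0e_1=1/8$.

## 5. Conclusion and perspectives

One identity governs the first two moments of the BK and CDF processes. It gives their exact values, their rates of convergence and the precise range of validity of the pair of BK rates.

Two directions remain. First, Lemma A.1 applies to any smoothing that is linear in the Dirichlet weights with coefficients in $[0,1]$, so it may be useful for the smoother variants of the CDF Algorithm suggested in [7]. Second, we have not described the targets for which exactly one of the two BK rates holds.

## Appendix A. Auxiliary lemma for the proof of Proposition 3.1

**Lemma A.1.** *Let $a=(a_1,\dots,a_N)$ be a probability vector with positive entries and let $c\in[0,1]^N$, both being functions of $U^*$. Assume that, given $U^*$, the vector $\pi$ is Dirichlet with parameter $\theta a$. Set*

$$W=\sum_ic_i\pi_i,\qquad M=\sum_ia_ic_i,\qquad D=\sum_ia_ic_i(1-c_i),\qquad\mu=\mathbb E[M].$$

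*Then*

$$\mathbb E[W]=\mu,\qquad (1+\theta)\,\mathbb E[W^2]=\mathbb E[M-D+\theta M^2],\tag{4}$$

$$(1+\theta)\operatorname{Var}[W]=\mu(1-\mu)+\theta\operatorname{Var}[M]-\mathbb E[D].\tag{5}$$

*In particular, for every $x\in[0,1]$,*

$$\left|\operatorname{Var}[W]-\frac{x(1-x)+\theta\operatorname{Var}[M]}{1+\theta}\right|\le\frac{|\mu-x|+\mathbb E[D]}{1+\theta}.\tag{6}$$

*Proof.* The first two moments of the Dirichlet distribution are

$$\mathbb E[\pi_i\mid U^*]=a_i,\qquad\mathbb E[\pi_i\pi_j\mid U^*]=\frac{\theta a_ia_j+a_i\mathbf 1_{\{i=j\}}}{1+\theta}.$$

Multiply them by $c_i$ and by $c_ic_j$ respectively, sum, and take expectations. Since $\sum_ia_ic_i^2=M-D$, this gives (4). Subtracting $(1+\theta)\mu^2$ gives (5). Finally, (6) holds because $y\mapsto y(1-y)$ is $1$-Lipschitz on $[0,1]$ and $D\ge0$. ∎

The following notation is common to both algorithms. We write $x=\varphi(t)$ and $W=w_n(t)$, and we define $K\in\{0,\dots,n\}$ and $Q\in[0,1)$ by

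$$T_K\le t<T_{K+1},\qquad Q=\frac{t-T_K}{T_{K+1}-T_K}.$$

Thus $W=(1-Q)H_K+QH_{K+1}$.

In both cases $\{K=k\}=\{U_k^*\le s<U_{k+1}^*\}$. The three weights in the definition of $I_s$ are the standard densities of $U_1^*$, of $U_n^*$ and of $(U_k^*,U_{k+1}^*)$ (see [4, Chapter 2]). Splitting according to the value of $K$ therefore gives

$$\mathbb E[g(K,U_K^*,U_{K+1}^*)]=I_s[g].\tag{7}$$

Formula (7) is needed only for the explicit expressions and plays no part in the rates.

## Appendix B. Proof of Proposition 3.1 for the BK Algorithm

### B.1. Explicit expressions

Here $W=\alpha_1+\dots+\alpha_K+Q\alpha_{K+1}$. Apply Lemma A.1 with $\pi=\alpha$, $a_i=\varphi(T_i)-\varphi(T_{i-1})$ and $c=(1,\dots,1,Q,0,\dots,0)$, where $Q$ is in position $K+1$. Writing $\Delta=\varphi(T_{K+1})-\varphi(T_K)$, we get

$$M=\varphi(T_K)+Q\Delta,\qquad D=Q(1-Q)\Delta .$$

These are the functions $m$ and $\delta$ of (1) evaluated at $(K,U_K^*,U_{K+1}^*)$. Both formulas now follow from (4) and (7).

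### B.2. Rates of convergence

Both $M$ and $x$ lie in $[\varphi(T_K),\varphi(T_{K+1})]$, so $|M-x|\le\Delta\le1$. Hence $\operatorname{Var}[M]\le\mathbb E[\Delta^2]\le\mathbb E[\Delta]$. Since also $D\le\Delta/4$, we obtain, using (6) for the second bound,

$$|\mu-x|\le\mathbb E[\Delta],\qquad\big|\operatorname{Var}[W]-\sigma^2(t)\big|\le\tfrac54\,\mathbb E[\Delta].\tag{8}$$

Let $\ell=t-T_K$ and $r=T_{K+1}-t$. Each of the events $\{\ell>h\}$ and $\{r>h\}$ is either empty or forces all the $U_i$ to avoid a fixed subinterval of $[0,1]$ of length $h$. Therefore

$$\mathbb P(\ell>h)\le e^{-nh},\qquad\mathbb P(r>h)\le e^{-nh}\qquad(h>0).\tag{9}$$

Integrating in $h$ gives $\mathbb E[\ell+r]\le2/n$. As $\Delta\le\lambda(t)(\ell+r)$, we have $\mathbb E[\Delta]\le2\lambda(t)/n$, and (8) gives both bounds. ∎

Even if $\lambda(t)=\infty$, the continuity of $\varphi$ and (9) give $\mathbb E[\Delta]\to0$. By (8), both moments therefore converge at every $t$.

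## Appendix C. Proof of Proposition 3.1 for the CDF Algorithm and of Proposition 3.3

### C.1. Explicit expressions

Let $B_-=p(1-Q)\mathbf 1_{\{K\ge1\}}$ and $B_+=(1-p)Q\,\mathbf 1_{\{K<n\}}$. Since $\beta_0=\beta_{n+1}=0$,

$$W=\beta_1+\dots+\beta_K-B_-\beta_K+B_+\beta_{K+1}.$$

Apply Lemma A.1 with $\pi=\beta$ and $a_i=1/n$. The coefficients are $c_i=1$ for $i<K$, $c_K=1-B_-$, $c_{K+1}=B_+$ and $c_i=0$ for $i>K+1$, where indices outside $\{1,\dots,n\}$ are ignored. We get

$$M=\frac{K-B_-+B_+}n,\qquad D=\frac{B_-(1-B_-)+B_+(1-B_+)}n .$$

These are the functions $m$ and $\delta$ of (2) evaluated at $(K,U_K^*,U_{K+1}^*)$. Both formulas again follow from (4) and (7).

### C.2. Rates of convergence

The variable $K=\#\{i:U_i\le x\}$ is binomial, with mean $nx$ and variance $nx(1-x)\le n/4$. The variable $nM-K=B_+-B_-$ lies in $[-p,1-p]$, so its absolute value is at most $1$ and its variance is at most $1/4$. Consequently, using the Cauchy–Schwarz inequality for the covariance of these two variables,

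$$|\mu-x|\le\frac1n,\qquad\left|\operatorname{Var}[M]-\frac{x(1-x)}n\right|\le\frac{\sqrt n/2+1/4}{n^2}\le\frac1{n^{3/2}}.\tag{10}$$

The first inequality is the bound in (i). Since $D\le1/(2n)$, inequality (6) becomes

$$\left|\operatorname{Var}[W]-\sigma^2(t)-\frac\theta{1+\theta}\operatorname{Var}[M]\right|\le\frac3{2n(1+\theta)}.\tag{11}$$

By (10), $\operatorname{Var}[M]\le3/(2n)$. Hence $|\operatorname{Var}[W]-\sigma^2(t)|\le3/(2n)$, which gives the bound in (ii). ∎

### C.3. Proof of Proposition 3.3

There is nothing to prove for $t\in\{0,1\}$. For $t\in(0,1)$, (10) gives

$$\left|\frac\theta{1+\theta}\operatorname{Var}[M]-\frac{x(1-x)}n\right|\le\frac1{n^{3/2}}+\frac1{4n(1+\theta)} .$$

Adding this to (11) gives the result. ∎

## Appendix D. Proofs of the additional results

### D.1. Proof of Corollary 3.2

We integrate $\mathbb E[(W-x)^2]=\operatorname{Var}[W]+(\mu-x)^2$ over $t$. In the CDF case, this quantity is within $3/n$ of $\sigma^2(t)$ by Proposition 3.1. In the BK case, it is within $\frac94\mathbb E[\Delta]$ of $\sigma^2(t)$ by (8). Viewing $\Delta$, $\ell$ and $r$ as functions of $t$, we have

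$$\int_0^1\Delta\,dt=\sum_{j=0}^n(T_{j+1}-T_j)\big(\varphi(T_{j+1})-\varphi(T_j)\big)=\int_0^1(\ell+r)\,d\varphi(t).$$

By Tonelli's theorem and (9), the right-hand side has expectation at most $2/n$. The integrated error is thus at most $9/(2n)$. ∎

### D.2. Proof of Proposition 3.4

Sufficiency is part of Proposition 3.1. Conversely, by (5), the two estimates together imply

$$\mathbb E[D]-\theta\operatorname{Var}[M]=O(1/n).\tag{12}$$

We assume $\lambda(t)=\infty$ and show that (12) fails. Extend $\varphi$ by $0$ to the left of $0$ and by $1$ to the right of $1$. Set $\omega(h)=\varphi(t+h)-\varphi(t-h)$ and $\rho_n=n\,\omega(1/n)$. The function $\omega$ is nondecreasing and tends to $0$ as $h\to0$.

*Step 1: lower bound on $\mathbb E[D]$.* For fixed $y,z>0$ and large $n$,

$$\mathbb P(n\ell>y,\ nr>z)=\Big(1-\frac{y+z}n\Big)^n\longrightarrow e^{-y-z}.$$

By inclusion–exclusion, the probability of $G_n=\{1<n\ell\le2,\ 1<nr\le2\}$ tends to $(e^{-1}-e^{-2})^2>0$. On $G_n$ we have $Q=\ell/(\ell+r)\in[1/3,2/3]$ and $\Delta\ge\omega(1/n)$. Hence there is $\kappa>0$ such that, for all large $n$,

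$$\mathbb E[D]\ge\kappa\,\omega(1/n).\tag{13}$$

*Step 2: upper bound on $\operatorname{Var}[M]$ along a subsequence.* For $h\in(0,1]$, the integer $j=\lfloor1/h\rfloor$ satisfies $h\le1/j\le2h$, so

$$\omega(h)\le2h\,\rho_{\lfloor1/h\rfloor}.\tag{14}$$

Since $|\varphi(u)-\varphi(t)|\le\omega(|u-t|)$, it follows that $\lambda(t)\le2\sup_j\rho_j$, so $(\rho_j)$ is unbounded. The set $\mathcal N=\{n:\rho_n=\max_{j\le n}\rho_j\}$ is therefore infinite, and $\rho_n\to\infty$ along it.

Let $n\in\mathcal N$. Then $\omega(h)\le\omega(1/n)\max(1,2nh)$ on $(0,1]$, by monotonicity if $h\le1/n$ and by (14) otherwise. Moreover $\Delta\le\omega(\max(\ell,r))$, and (9) gives $\mathbb E[\ell^2+r^2]\le4/n^2$. Thus

$$\operatorname{Var}[M]\le\mathbb E[\Delta^2]\le\omega(1/n)^2\big(1+4n^2\,\mathbb E[\ell^2+r^2]\big)\le17\,\omega(1/n)^2 .$$

*Conclusion.* As $n\to\infty$ in $\mathcal N$,

$$n\big(\mathbb E[D]-\theta\operatorname{Var}[M]\big)\ge\rho_n\big(\kappa-17\,\theta\,\omega(1/n)\big)\longrightarrow\infty,$$

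which contradicts (12). ∎

### D.3. Proof of the inequalities (3)

For the target of Section 4.1, the relation $(1-Q)\ell=Qr$ gives

$$M-\tfrac12=Q\big(\sqrt{r/2}-r\big).$$

Since $r\le1/2$, this quantity lies in $[0,\sqrt{r/2}\,]$. On $G_n$ and for $n\ge8$, it is at least $\frac13\big((2n)^{-1/2}-2/n\big)$. As $\mathbb P(G_n)$ has a positive limit, the first inequality follows.

Next, $\operatorname{Var}[M]\le\mathbb E[r]/2\le1/(2n)$, $\mu(1-\mu)\le1/4$ and $\omega(1/n)\ge(2n)^{-1/2}$. By (5) and (13), for all large $n$,

$$(1+\theta)\big(\operatorname{Var}[W]-\sigma^2(1/2)\big)\le\frac\theta{2n}-\frac\kappa{\sqrt{2n}},$$

which gives the second inequality. ∎
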